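# A short deterministic proof of a corrected convergence theorem for Monte Carlo constraint tree search

Claude

*Autonomous unpublished manuscript*

**Keywords:** Multi-agent path finding; Non-asymptotic performance; Monte Carlo tree search; Loop invariant

## Abstract

Monte Carlo constraint tree search (MCCTS) is an anytime algorithm for multi-agent path finding. Its main theorem, due to He, Tang, Cai and Li, assumes solution costs at most $B$, tree depth at most $L$ and $K$ constraints per expansion. It asserts that the mean cost of the first $N$ solutions exceeds the optimum by $\mathcal O(1/\sqrt N)$ in expectation. We show that the theorem is false for the exploration weights it prescribes, and we give a short proof of a corrected version. With weights that depend on $B$ and $L$ and decay geometrically with depth, one loop invariant bounds the error by $4(\rho+4BK)^2K^L/\sqrt N$ on every run, where $\rho>0$ is a free parameter. For these weights the published inequality follows, with its constant, whenever $K\le 3+96B^2K^2/\rho^2$. This covers every $\rho$ in the standard case $K=2$. An example with $K=18$ shows that no choice of positive weights removes the condition altogether. Arbitrary fixed positive weights, chosen without knowing $B$ or $L$, still give the rate $\mathcal O(1/\sqrt N)$, with a larger constant.

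## 1. Introduction

Multi-agent path finding (MAPF) asks for collision-free routes of least total cost for several agents on a shared graph [2]. The problem is NP-hard [3]. Conflict-based search (CBS) [4] solves it by branching on collisions, but returns no feasible solution until it finishes.

He, Tang, Cai and Li [1] proposed MCCTS, which explores the CBS tree with a bandit rule and produces a feasible solution $X_n$ in every iteration. Let $F$ be the cost and $F_*$ its optimal value. Suppose that all produced costs are at most $B$, the tree has depth at most $L$, and each expansion uses $K\ge2$ constraints. Their main theorem [1, Theorem 3] states that, for any $\rho>0$, using at depth $l$ the exploration weight

$$\alpha_l=\rho N^{\frac34-\frac{1.5^l}{2}} \tag{1}$$

guarantees

$$\mathbb E\left[\frac1N\sum_{n=1}^N F(X_n)\right]-F_*\le\frac{D}{\sqrt N},\qquad D=2BK\left((1+4\rho^2)L+2\rho^4\Big(\frac{96B^2K^2}{\rho^2}+3\Big)^L\right). \tag{2}$$

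The argument in [1] models the search as a stochastic process, bounds two moments of the visit counts in a non-stationary bandit, and propagates those bounds up the tree. We know of no other proof.

This work shows that probability is not needed for such a bound. It also shows that the statement must be corrected first: **the theorem is false as printed, so what we prove is inequality (2) for different weights.** The algorithm and the assumptions on costs and depth are unchanged. Our contributions are as follows.

- For geometric weights depending on $B$ and $L$, we bound the mean error by $4(\rho+4BK)^2K^L/\sqrt N$ on every run. This gives (2) whenever $K\le3+96B^2K^2/\rho^2$ (Theorem 1). The proof uses one invariant and one summation.
- For any positive weights independent of $N$, we obtain the rate $\mathcal O(1/\sqrt N)$ on every run, with a larger explicit constant (Theorem 2).
- We show that both changes to the statement are needed. Under (1) the error need not tend to zero (Propositions 1 and 2). For $K=18$ and $\rho=10BK$, no positive weights give (2) on all instances (Proposition 3).

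Section 2 defines the problem, Section 3 discusses earlier work, and Section 4 describes MCCTS. Section 5 sets up the analysis and Section 6 gives the convergence results. The counterexamples are in Section 7, and Section 8 concludes. All proofs are in the appendices, and none relies on an outside result.

*Notations.* Tree nodes are written $u,v,w,x$, and the root has depth $0$. Sets are in calligraphic font. A *run* is any execution of the algorithm, with any outcome of its random choices and any tie-breaking.

## 2. Problem definition

An instance consists of a directed graph and a source and a goal for each agent. An agent traverses one edge per time step and stays at its goal once its path ends. Self-loops, where present, allow waiting. A *solution* $X$ assigns each agent a path from its source to its goal, and $F(X)$ is the total number of steps.

Two agents have a *conflict* if they occupy one vertex at the same time, or exchange vertices in one step. A solution without conflicts is *feasible*. As in [1], we assume that a feasible solution exists. The least cost of one is $F_*$. All costs are non-negative integers.

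A *constraint* forbids one agent to use one vertex or edge at one time. Each conflict defines a pair of constraints, one for each agent involved, and every feasible solution satisfies at least one of the two. A *symmetric* constraint set for $X$ is a non-empty union of such pairs arising from conflicts of $X$.

## 3. Related work on tree search

CBS is optimal because branching on a pair of constraints never discards a feasible solution [4]. Parts (i) and (ii) of our Lemma 1 are this standard argument, which also underlies [1, Theorem 1].

The UCT algorithm [5] applies the bandit rule UCB1 [6] at each tree node. Coquelin and Munos [7] studied the polynomial bonus that MCCTS uses. They also analysed a modified UCT with logarithmic confidence radii that grow exponentially with the remaining depth, so that every index is a valid bound with high probability. Our geometric weights, and the aim of keeping indices valid, come from that work, which is the closest precedent for Theorem 1. Examining an arm at the time it is selected is a device from [6].

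Shah, Xie and Xu [8] proved an $\mathcal O(1/\sqrt N)$ rate for polynomial bonuses by propagating concentration estimates, and [9,10] extend that approach. These results concern stochastic rewards, which MCCTS does not have at its terminal nodes. With a depth-independent polynomial bonus, the regret on general trees can be doubly exponential in the depth [7,11].

Li et al. [12, Appendix B.2] bound the accumulated deficit of logarithmic UCT with exact terminal values. Their bound holds for every history and is proved by induction on depth with a burn-in period. The proof of Theorem 2 has the same pattern. The proof of Theorem 1 needs no burn-in, which keeps its constant singly exponential.

## 4. Preliminaries on MCCTS

We restate [1, Algorithm 1]. Each node $v$ has a constraint set $\mathcal S_v$, which is empty at the root. It stores a solution $Y_v$ in which each path is shortest subject to $\mathcal S_v$. The node is *terminal* if $Y_v$ is feasible. It also records its number of visits $T_v$ and the mean reward $R_v$ of those visits. We write $N_v$ for the sum of $T_w$ over the children $w$ of $v$, so that $N_v\le T_v$.

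Iteration $n$ has four parts.

- **Tree policy.** Descend from the root until reaching a terminal or unvisited node. At a node $v$ of depth $l$, select an unvisited child if there is one. Otherwise select a child $w$ minimizing the *index*
$$R_w-\alpha_l\,N_v^{1/4}\,T_w^{-1/2}. \tag{3}$$
- **Node expansion.** If the node $v$ reached is not terminal, choose a symmetric set of at most $K$ constraints for $Y_v$. For each constraint $c$ in it, re-plan the affected agent subject to $\mathcal S_v\cup\{c\}$. If a path exists, create a child with that constraint set.
- **Node evaluation.** If $v$ is terminal, set $X_n=Y_v$. Otherwise a *simulation* returns some feasible solution $X_n$. The reward is $F(X_n)$.
- **Backup.** Update $T$ and $R$ at every node of the descent, including the root.

A simulation is therefore called exactly once at each expanded node. The description in [1] presupposes that every expansion creates a child, since the tree policy is otherwise undefined, and we keep this convention.

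Throughout, we use the hypotheses of [1, Theorem 3].

**Assumption 1.** Every reward is at most $B$, and the tree has depth at most $L$.

Expanded nodes thus have depth less than $L$. We take $B\ge1$, since otherwise every reward equals $0=F_*$. Nothing further is assumed about the simulation, which may even ignore the node's constraints.

## 5. From rewards to accumulated excess

**Definition 1** *(Good nodes and excess).* A node $v$ is *good* if some optimal solution satisfies $\mathcal S_v$, and *bad* otherwise. The *excess* of iteration $n$ is $F(X_n)-F_*\in[0,B]$. We write $G_v$ for the total excess of the iterations that have visited $v$. We write $M_v$ for the number of expanded nodes in the subtree rooted at $v$.

The quantity to be bounded is $G_{\rm root}/N$. Since $R_w=F_*+G_w/T_w$, a visited child $w$ of a node $v$ of depth $l$ satisfies

$$\text{index of } w\le F_*\iff G_w\le\alpha_lN_v^{1/4}T_w^{1/2}. \tag{4}$$

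The next lemma contains all that we use about MAPF.

**Lemma 1.**

1. *The root is good, descendants of bad nodes are bad, and every expanded good node has a good child.*
2. *A terminal node $v$ has $F(Y_v)=F_*$ if it is good, and $F(Y_v)\ge F_*+1$ if it is bad.*
3. *If $w$ is bad and $G_w\le aT_w^{1/2}+b$, then $G_w\le a^2+2b+M_w$.*

**Proof.** See Appendix A.

We refer to these parts as (i), (ii) and (iii).

## 6. Convergence of MCCTS

### 6.1. The invariant

Suppose that a good child always has index at most $F_*$. The selected child then does too, and (4) bounds its excess. Summing over the children bounds the excess of the parent by a multiple of $T_v^{3/4}$. This is exactly what the parent needs for its own index to be at most $F_*$, provided the weight one level up is large enough.

**Lemma 2.** *Let Assumption 1 hold, and let the positive weights satisfy*

$$\alpha_l\ge\sqrt K\,\alpha_{l+1}+(K+1)B\qquad(0\le l\le L-2). \tag{5}$$

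*Then, after every iteration, each child $w$ of a good node $v$ of depth $l$ satisfies*

$$G_w\le\alpha_lN_v^{1/4}T_w^{1/2}+B. \tag{6}$$

**Proof.** See Appendix B.

### 6.2. Main theoretical results

**Theorem 1.** *Let Assumption 1 hold, let $\rho>0$, and set*

$$\alpha_l=(\rho+4BK)K^{(L-1-l)/2}-4BK\qquad(0\le l<L). \tag{7}$$

*Then every run of $N\ge1$ iterations satisfies*

$$\frac1N\sum_{n=1}^NF(X_n)-F_*\le\frac{4(\rho+4BK)^2K^L}{\sqrt N}. \tag{8}$$

*If moreover*

$$K\le3+\frac{96B^2K^2}{\rho^2}, \tag{9}$$

*then the left-hand side of (8) is at most $D/\sqrt N$ on every run. In particular, (2) holds.*

**Proof.** See Appendix C.

**Remark 1** *(Range of parameters).* Condition (9) holds for every $\rho$ when $K\le3$, and for every $K$ when $\rho\le9B\sqrt K$. The base of the exponential in (8) does not involve $B$. Unlike [1, Theorem 2], the proof does not need a unique optimal action at each node.

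The weights (7) use $B$ and $L$, whereas [1] aims at convergence without such knowledge. The next theorem provides it.

**Theorem 2.** *Let Assumption 1 hold, and let $\alpha_0,\dots,\alpha_{L-1}$ be any positive numbers. Define $C_L=0$ and*

$$C_l=B+K\left(C_{l+1}+\alpha_l^2+K^L+2B\Big(1+\frac{C_{l+1}^4}{\alpha_l^4}\Big)\right).$$

*Then every run of $N\ge1$ iterations satisfies*

$$\frac1N\sum_{n=1}^NF(X_n)-F_*\le\frac{C_0}{\sqrt N}.$$

**Proof.** See Appendix D.

**Remark 2** *(Convergence without tuning).* Theorem 2 gives the rate $\mathcal O(1/\sqrt N)$ for all positive weights independent of $N$. These include $\alpha_l=\rho$ and the choice $\alpha_l=0.9^l$ used in the experiments of [1]. For these choices $C_0$ is doubly exponential in $L$, in line with the lower bounds for general trees [7,11].

**Corollary 1.** *In the setting of Theorem 1 or Theorem 2, write the resulting bound as $C/\sqrt N$. Every run satisfies $\min_{n\le N}F(X_n)-F_*\le C/\sqrt N$, and has produced an optimal solution if $N>C^2$.*

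**Proof.** A minimum is at most the mean, and a non-negative integer less than $1$ is zero. ∎

## 7. Counterexamples

### 7.1. The printed weights

The weights (1) explore too much at the root.

**Proposition 1.** *There is a two-agent instance on a 4-connected grid with waiting, with $K=2$ and $L=1$, and a choice of initial shortest paths, for which the following holds. Under (1), for every simulation, every $\rho>0$ and every $N\ge6$,*

$$\frac1N\sum_{n=1}^NF(X_n)-F_*>(3+2/\rho)^{-2}.$$

They also explore too little from depth two onwards, so renumbering the depths does not repair the theorem.

**Proposition 2.** *There are an instance on a directed graph and a constraint-respecting simulation, with $K=2$, $L=4$ and $B=17$, for which the following holds. Under (1), for every $\rho>0$ and $N\ge\rho^8$, all of $X_1,\dots,X_N$ cost at least $F_*+1$. This remains true if the root is assigned depth $1$ in (1).*

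**Proof of Propositions 1 and 2.** See Appendix E.

Each proposition contradicts (2) for large $N$. The second also contradicts the guarantee on the best solution in [1, Corollary 1].

**Remark 3** *(Where the original argument fails).* Appendix B of [1] uses $\alpha\le\rho$, whereas (1) gives $\alpha_0=\rho N^{1/4}$. In addition, the induction in Appendix C of [1] omits the simulation reward from a node's first visit. Hypothesis (16) of [1], applied to that one visit, would require the error of the simulation to vanish as $N$ grows.

### 7.2. The printed constant

Remark 5 of [1] suggests the value $\rho=10BK$. For large $K$, the constant $D$ is then too small for any positive weights.

**Proposition 3.** *Let $K=18$. For each $L\ge1$ there are an instance, a rule for choosing constraint sets and a constraint-respecting simulation, satisfying Assumption 1 with $B=22L$, for which the following holds. For all positive weights, the mean excess after $N=18^{L-1}$ iterations equals $L$. Consequently (2), with $\rho=10BK$, fails for all sufficiently large $L$.*

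**Proof.** See Appendix F.

## 8. Concluding remark

With costs and depth bounded, MCCTS converges at the rate $\mathcal O(1/\sqrt N)$ on every run for any fixed positive weights, though not in general for the weights (1). With the geometric weights (7), the proof reduces to the invariant (6), and under (9) it recovers the published constant. We have not determined the exact range of $(K,\rho)$ in which that constant is attainable. Nor have we determined whether weights independent of $B$ and $L$ can attain it.

## Appendix A. Proof of Lemma 1

(i) The root has no constraints, and constraint sets grow along each branch. Let $v$ be good and expanded, and let $X_*$ be an optimal solution satisfying $\mathcal S_v$. The set chosen at $v$ contains both constraints of some conflict, and $X_*$ satisfies one of them, say $c$. The corresponding path of $X_*$ shows that re-planning under $\mathcal S_v\cup\{c\}$ succeeds. This child is therefore created, and it is good.

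(ii) The solution $Y_v$ is feasible and satisfies $\mathcal S_v$. If $v$ is good, no path of $Y_v$ is longer than the corresponding path of $X_*$, so $F(Y_v)=F_*$. If $v$ is bad, $Y_v$ is not optimal, and costs are integers.

(iii) At most $M_w$ visits to $w$ end in a simulation. Every other visit ends at a bad terminal node and adds at least $1$ to $G_w$. Hence $T_w\le G_w+M_w$, and

$$2G_w\le2aT_w^{1/2}+2b\le a^2+T_w+2b\le a^2+G_w+M_w+2b.\qquad∎$$

## Appendix B. Proof of Lemma 2

We use induction on the iterations. A new child has $G_w=0$, and the right-hand side of (6) never decreases. The value $G_w$ changes only when $w$ is selected, and then by at most $B$. It therefore suffices to show that, at the moment $w$ is selected at $v$,

$$G_w\le\alpha_lN_v^{1/4}T_w^{1/2}. \tag{B.1}$$

This is clear if $T_w=0$. Otherwise every child of $v$ has been visited. Let $u$ be a good one.

If $u$ is terminal, then $G_u=0$. If not, $u$ has been expanded, and its visits consist of one simulation and the visits to its children $x$. The induction hypothesis at $u$ and the Cauchy–Schwarz inequality give

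$$G_u\le B+\sum_x\left(\alpha_{l+1}N_u^{1/4}T_x^{1/2}+B\right)\le(K+1)B+\sqrt K\,\alpha_{l+1}N_u^{3/4}\le\alpha_lT_u^{3/4}.$$

The last step uses (5), $N_u\le T_u$ and $T_u\ge1$.

Since $T_u\le N_v$, in both cases $G_u\le\alpha_lN_v^{1/4}T_u^{1/2}$. By (4), the index of $u$ is at most $F_*$. The index of the selected child $w$ is no larger, and (4) gives (B.1). ∎

## Appendix C. Proof of Theorem 1

Put $\lambda=\rho+4BK$. The weights (7) are at least $\rho$, and

$$\alpha_l-\sqrt K\alpha_{l+1}=4BK(\sqrt K-1)\ge\tfrac32BK\ge(K+1)B.$$

So Lemma 2 applies.

**Part A: summing the excess.** By Lemma 2 and Lemma 1(iii), each bad child $w$ of a good node $v$ of depth $l$ satisfies

$$G_w\le\alpha_l^2\sqrt{N_v}+2B+M_w.$$

An iteration with positive excess either passes through such a child or calls the simulation at a good node. The subtrees of these children are disjoint and contain only bad nodes. Hence the terms $M_w$ and the simulations at good nodes together contribute at most $B$ per expanded node.

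There are at most $K^l$ nodes of depth $l$, and each good one has at most $K-1$ bad children. Their values $N_v$ sum to at most $N$, so their values $\sqrt{N_v}$ sum to at most $K^{l/2}\sqrt N$. Therefore

$$G_{\rm root}\le\sum_{l=0}^{L-1}\Big(BK^l+(K-1)\big(2BK^l+\alpha_l^2K^{l/2}\sqrt N\big)\Big)\le\sqrt N\sum_{l=0}^{L-1}\Big(2BK^{l+1}+\alpha_l^2K^{1+l/2}\Big). \tag{C.1}$$

Now $\alpha_l^2\le\lambda^2K^{L-1-l}$, $K\ge2$ and $\lambda^2\ge64B$. The last sum is thus at most

$$4BK^L+\lambda^2K^L\sum_{l\ge0}2^{-l/2}\le\left(\tfrac1{16}+2+\sqrt2\right)\lambda^2K^L\le4\lambda^2K^L.$$

This proves (8).

**Part B: comparison with $D$.** If $L=0$, the sum in (C.1) is empty. If $L=1$, it equals $2BK+\rho^2K\le2BK(1+4\rho^2)\le D$.

For $L\ge2$, put $y=96B^2K^2/\rho^2+3$. Then $\rho^2y=96B^2K^2+3\rho^2$ is at least $\lambda^2$ and at least $K^2$. Condition (9) says that $K\le y$. Hence

$$4\lambda^2K^L=4\lambda^2K^2K^{L-2}\le4\rho^4y^L\le D.\qquad∎$$

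## Appendix D. Proof of Theorem 2

We show by downward induction on $l$ that every good node $v$ of depth $l$ satisfies $G_v\le C_l\sqrt{T_v}$ at all times. If $v$ is terminal or unvisited, then $G_v=0$. This covers $l=L$.

Let $v$ be expanded, and put $h=(C_{l+1}/\alpha_l)^4$. Consider any moment at which a child $w$ is selected.

- If $T_w=0$ or $N_v<h$, then $G_w\le Bh$.
- Otherwise, a good child $u$ has been visited and satisfies $G_u\le C_{l+1}T_u^{1/2}\le\alpha_lN_v^{1/4}T_u^{1/2}$. By (4), applied to $u$ and then to $w$, inequality (B.1) holds.

The visit adds at most $B$ to $G_w$. So at all times

$$G_w\le\alpha_lN_v^{1/4}T_w^{1/2}+B(h+1).$$

By Lemma 1(iii) and $M_w\le K^L$, each bad child has $G_w\le\alpha_l^2\sqrt{T_v}+2B(h+1)+K^L$. By induction, each good child has $G_w\le C_{l+1}\sqrt{T_v}$. Adding at most $K$ such terms and one simulation, and using $T_v\ge1$, gives $G_v\le C_l\sqrt{T_v}$. The theorem is the case of the root. ∎

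## Appendix E. Proofs of Propositions 1 and 2

**Proof of Proposition 1.** The free cells are $(0,0)$, $(1,0)$, $(0,1)$, $(1,1)$, $(1,-1)$ and $(2,0)$. Agent 1 goes from $(0,0)$ to $(1,1)$, initially through $(1,0)$. Agent 2 goes from $(1,-1)$ to $(2,0)$. The only conflict is at $(1,0)$ at time $1$.

Both children of the root are terminal. In the good child, agent 1 passes through $(0,1)$ and the cost is $4=F_*$. In the bad child, agent 2 waits once and the cost is $5$.

Let $a$ and $b$ be their final visit counts, so that $a+b=N-1$. Put $\delta=(3+2/\rho)^{-2}<1/9$, and suppose that $b\le\delta N$. Since $N\ge6$, we have $a-1\ge N/2$.

At its last selection, the good child had $a-1$ visits. The bad child then had between $1$ and $b$ visits, and $N_{\rm root}\ge N/2$. Comparing their indices, with $\alpha_0=\rho N^{1/4}$, gives

$$1\ge\rho N^{1/4}(N/2)^{1/4}\left((\delta N)^{-1/2}-(N/2)^{-1/2}\right)=2^{-1/4}\rho\left(3+\tfrac2\rho-\sqrt2\right)>1.$$

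This is impossible. Hence $b>\delta N$, and each of these $b$ visits has excess $1$. ∎

**Proof of Proposition 2.** We build a graph without self-loops from internally disjoint directed routes, with distinct sources and goals for the five agents.

- Agent 1 has routes $P_1,\dots,P_5$, of costs $2,3,4,5,6$.
- Agent 2 has routes $Q_1,Q_2$, of costs $2,5$.
- Agents 3, 4 and 5 have routes $Z_3,Z_4,Z_5$ respectively, each of cost $2$.

Identify the first interior vertices of $P_1,P_2,P_3,P_4$ with the middle vertices of $Z_3,Z_4,Q_1,Z_5$, respectively. An agent that changes route at such a vertex is trapped at another agent's goal. No agent therefore gains a new path.

A solution is described by the routes of agents 1 and 2. The feasible ones are $(P_5,Q_1)$, $(P_3,Q_2)$ and $(P_5,Q_2)$, with costs $14=F_*$, $15$ and $17$.

Each nonterminal node has exactly one conflict, and agents 3, 4 and 5 cannot be re-planned. The tree is thus forced:

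$$(P_1,Q_1)\to(P_2,Q_1)\to(P_3,Q_1)\to\begin{cases}u=(P_3,Q_2),\\ w=(P_4,Q_1)\to(P_5,Q_1).\end{cases}$$

Let the simulation always return $(P_5,Q_2)$, which satisfies every constraint in the tree. The first five iterations visit the first three nodes and then $u$ and $w$, in either order. They leave $R_u=15$ and $R_w=17$.

At the parent of $u$ and $w$, which has depth $2$, the term subtracted in (3) is at most $\rho N^{-3/8}N^{1/4}\le1$. Numbering depths from $1$ only reduces it. The index of $w$ therefore stays at least $16$, while that of $u$ is at most $15$. So $w$ is never selected again, and every reward is $15$ or $17$. ∎

## Appendix F. Proof of Proposition 3

Take $L$ disjoint copies of the following directed graph without self-loops. There are two agents, with distinct sources and goals. Each has a private route of cost $11$ and a short route of cost $10$. The two short routes share their nine interior vertices, in the same order. Thus $F_*=21L$.

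At each expansion, choose a copy in which both agents use their short routes, and take the $18$ constraints from its nine conflicts. Each constraint moves one agent to its private route and removes all conflicts in that copy. The full tree is therefore the complete $18$-ary tree of depth $L$, and its terminal nodes are its leaves.

Let the simulation send all agents along their private routes. This satisfies all constraints and costs $B=22L$.

Until a terminal node is reached, all rewards equal $B$. With positive weights, the tree policy then always selects a least-visited child. So a node receives its $(j+1)$-st visit only when its parent's visit number exceeds $18j$. Reaching a terminal node requires a second visit to a node of depth $L-1$, and hence more than $18^{L-1}$ iterations.

Each of the first $N=18^{L-1}$ iterations thus has excess $L$. For $\rho=10BK$, we have $96B^2K^2/\rho^2+3<4$, so $D=\mathcal O(L^54^L)$. Since $4<\sqrt{18}$, the bound $D/\sqrt N$ tends to zero as $L$ grows. ∎
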